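\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\calW}{\mathcal{W}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\emptyset}{\varnothing}

\title{A Short Proof of Fast Extinction under Polynomial-Time Curing\\ in SIS Epidemic Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of a theorem of Yi, Shan, Wang, Par\'e, and Johansson on curing a susceptible-infected-susceptible (SIS) epidemic in a weighted undirected network with $n\ge2$ nodes and cutwidth $\calW$. They showed that a polynomial-time policy achieves expected extinction time $O(n\log^2 n/r)$ when the curing budget $r$ is at least a sufficiently large constant times $\calW\log^2 n$. Under a condition of the same form we obtain the bound $2n/r$ from every initial state.

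We use the known policy that treats infected nodes in a fixed order, and we analyze it by one drift inequality for an explicit potential function. No waiting periods, restarts, or couplings are needed. The order is computed by rounding a linear program, and we prove its guarantee directly instead of quoting a balanced cut theorem. The only external tools are Dynkin's formula and the polynomial-time solvability of linear programs.
\end{abstract}

\section{Introduction}

An epidemic on a contact network often has to be fought with a limited supply of treatment. In the susceptible-infected-susceptible (SIS) model a cured individual can be infected again, so the order of treatment matters as well as the amount. We consider the Markov SIS model \citep{GMT05} with a controller who observes the infected set and distributes a total curing rate $r$ among the $n$ nodes.

For static allocations, \citet{BCGS10} obtained fast extinction with a budget proportional to the number of edges. Dynamic allocations can be much cheaper. The CURE policy of \citet{DOT14} has expected extinction time $O(n/r)$ once $r$ exceeds constant multiples of the cutwidth $\calW$ and of $d_{\max}\log n$, where $d_{\max}$ is the maximum degree. It relies on optimal curing orders, which are NP-hard to compute. \citet[Theorem~1]{YSWPJ22} removed this obstacle. For a suitable constant $\alpha$ and
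\begin{equation}\label{eq:budget}
r\ge\max\{\alpha\calW\log^2 n,\ 8d_{\max}\log n\},
\end{equation}
they gave a polynomial-time policy with expected extinction time $O(n\log^2n/r)$.

Their proof has a combinatorial part and a probabilistic part. The first applies the balanced cut theorem of \citet{LR99} recursively to approximate the best curing order of an infected set. The second adapts the analysis of CURE. That analysis waits until the infected set has a small cut, bounds the impedance of this set, and divides time into segments. It then compares each segment with a biased random walk, bounds its length and its failure probability, and restarts after a failure.

The closest other work is the priority planning of \citet{SKV14,SKV16}, which treats the infected nodes according to one fixed order. Consider an unweighted graph with unit infection rate and no spontaneous recovery, and an order whose prefixes have cuts at most $z$. Theorem~1 of \citet{SKV14} then bounds the expected extinction time by
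\[
\frac{n}{r-\bigl(\sqrt z+\sqrt{d_{\max}(1+\ln n)}\bigr)^2}
\]
whenever the denominator is positive. Their proof is a sequence of lemmas that starts from the stochastic monotonicity of the controlled process. An order with $z=O(\calW\log^2n)$ is provided by \citet{LR99}, and more involved algorithms improve the factor to $\log^{1+o(1)}n$ \citep{BKS24} and to $O(\log n)$ \citep{Ana26}. For unweighted graphs, these results together already give a polynomial-time policy with expected extinction time $O(n/r)$ under \eqref{eq:budget}. This is the shortest earlier route to the theorem that we know.

\subsection{Contributions}

The contribution of this paper is a simpler proof. The policy is that of \citet{SKV14}, and the guarantee for the order is that of \citet{LR99}. We prove both halves from scratch, for weighted graphs.

The main simplification is in the probabilistic part. If $P_j$ is the set of the first $j$ nodes of the order and $I$ is the infected set, we use the potential
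\[
\Phi(I)=\min_{0\le j\le n}\bigl(j+2^{|I\setminus P_j|}\bigr).
\]
We show that, when the budget is large enough, $\Phi$ has negative drift at \emph{every} nonempty state. This one inequality replaces the probabilistic part of either route above. The count $|I\setminus P_j|$ and the estimate of its growth rate come from the excursion analysis of \citet{DOT14}, and it is classical that a minimum of superharmonic functions is superharmonic. The step that we have not seen before is to minimize over $j$. It keeps the count logarithmic at every state, so there is no failure event to handle.

In the combinatorial part we keep the metric linear program and the recursive splitting of \citet{LR99}. We round the program by one explicit formula and one averaging step, without region growing and without making the cut balanced. The ingredients of this rounding are known. Weights that decay rapidly with distance appear in the exponential mechanism of \citet{MT07}, whose sensitivity calculation we reuse, and in the clustering of \citet{MPX13}. Rounding by level sets is used by \citet{LLR95} and \citet{KT02}.

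The same algorithm also recovers the $O(\log^2k)$ approximation of \citet[Theorem~2]{YSWPJ22} for the impedance of a set of $k\ge2$ nodes. Their results on fairness and network design are not considered here.

\subsection{Outline}

Section~\ref{sec:pre} fixes the notation and the model. Section~\ref{sec:form} describes the policy and the ordering problem. Section~\ref{sec:algo} states and proves the main theorem, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:pre}

\subsection{Concepts and Notations}

Let $G=(V,E,w)$ be an undirected graph without loops, with $n\ge2$ nodes and nonnegative edge weights. For statements about running time the weights are rational. We put $w_{uv}=0$ when $uv\notin E$, and $d_{\max}=\max_u\sum_v w_{uv}$. We write $\log$ for the logarithm to base $2$.

A \emph{bag} is a subset of $V$, and $G[B]$ is the subgraph induced by a bag $B$. For $S\subseteq B$, let $c_B(S)$ be the total weight of the edges between $S$ and $B\setminus S$. We abbreviate $c_V$ to $c$.

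\begin{definition}
The \emph{width} of an order $(v_1,\dots,v_n)$ of $V$ is $\max_{0\le j\le n}c(P_j)$, where $P_j=\{v_1,\dots,v_j\}$. The \emph{cutwidth} $\calW$ of $G$ is the least width of an order of $V$.
\end{definition}

Every edge at $v_j$ leaves $P_{j-1}$ or leaves $P_j$. Applying this to an optimal order gives
\begin{equation}\label{eq:degree}
d_{\max}\le2\calW.
\end{equation}

\begin{definition}
A \emph{crusade} from a bag $A$ is a sequence of bags that goes from $A$ to $\emptyset$ by deleting one node at a time. Its width is the largest value of $c$ on these bags. The \emph{impedance} $\delta(A)$ is the least width of a crusade from $A$.
\end{definition}

\subsection{Epidemic Model}

Let $I(t)\subseteq V$ be the infected set at time $t$. A susceptible node $v$ becomes infected at rate $\sum_{u\in I(t)}w_{uv}$. An infected node $u$ is cured at a rate $\rho_u(t)\ge0$ chosen by the controller, subject to $\sum_u\rho_u(t)\le r$ for a budget $r>0$. The \emph{extinction time} is $T=\inf\{t:I(t)=\emptyset\}$.

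If the curing rates depend only on the current state, then $I(t)$ is a finite Markov chain. With $\lambda(I,J)$ denoting its transition rates, its generator is
\[
\calL f(I)=\sum_{J\ne I}\lambda(I,J)\bigl(f(J)-f(I)\bigr).
\]
\emph{Dynkin's formula} states that, for every function $f$ on bags and every bounded stopping time $\sigma$,
\[
\E f(I(\sigma))=f(I(0))+\E\int_0^\sigma\calL f(I(s))\,ds.
\]

\section{Problem Formulation}\label{sec:form}

Given an order $(v_1,\dots,v_n)$, the \emph{priority policy} of \citet{SKV14} has a single rule:
\begin{itemize}
\item At all times, give the whole budget $r$ to the infected node with the largest index.
\end{itemize}
The rule takes $O(n)$ time to evaluate after each transition. The order does not depend on the infected set, so it is enough to solve the following problem approximately, once.

\begin{problem}\label{prob:order}
Given $G$, find an order of $V$ of minimum width.
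\end{problem}

\section{Curing Algorithm}\label{sec:algo}

We prove the following form of Theorem~1 of \citet{YSWPJ22}.

\begin{theorem}\label{thm:main}
Let $G$ be a weighted undirected graph with $n\ge2$ nodes and cutwidth $\calW$. Suppose that the budget $r>0$ satisfies $r\ge\alpha\calW\log^2n$, where $\alpha=2000$. Then there is a deterministic polynomial-time curing algorithm with $\E T\le 2n/r$ from every initial state.
\end{theorem}

Condition \eqref{eq:budget} with this $\alpha$ implies the hypothesis, and $2n/r=O(n\log^2n/r)$. We have not optimized $\alpha$. When $I(0)=V$, every policy has $\E T\ge n/r$, because $n$ cures must occur at total rate at most $r$ \citep{DOT14}.

\subsection{Algorithm for the Curing Order}

Fix $q=6\lceil\log(4n)\rceil$. Then $q\le24\log n$, and $(9/8)^q\ge4n$ because $(9/8)^6>2$.

Let $B$ be a bag with $m\ge2$ nodes. Consider the linear program
\begin{equation}\label{eq:lp}
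\begin{aligned}
\text{minimize}\quad&\sum_{\{u,v\}\subseteq B}w_{uv}\,\ell(u,v)\\
\text{subject to}\quad&\ell\text{ is a pseudometric on $B$ with values in }[0,1],\\
&\sum_{(u,v)\in B\times B}\ell(u,v)\ge\tfrac49m^2.
\end{aligned}
\end{equation}
From an optimal solution $\ell$, define for each $u\in B$ a probability distribution on $B$ by
\begin{equation}\label{eq:mu}
\mu_u(x)=\frac{(1+\ell(u,x))^{-q}}{Z_u},\qquad Z_u=\sum_{y\in B}(1+\ell(u,y))^{-q}\ge1.
\end{equation}
The \emph{level sets} are the bags $S_{x,t}=\{u\in B:\mu_u(x)>t\}$ for $x\in B$ and $t\in[0,1]$. A level set is \emph{proper} if it is neither $\emptyset$ nor $B$. Algorithm~\ref{alg:order} splits $B$ along its sparsest proper level set.

\begin{algorithm}[ht]
\caption{Order$(B)$}\label{alg:order}
\KwIn{a nonempty bag $B$ of the graph $G$}
\KwOut{an order of $B$}
\lIf{$|B|=1$}{\Return the only order of $B$}
Solve \eqref{eq:lp} and compute the distributions \eqref{eq:mu}\;
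Choose a proper level set $S$ minimizing $c_B(S)/(|S|\,|B\setminus S|)$\;
\Return Order$(S)$ followed by Order$(B\setminus S)$\;
\end{algorithm}

\begin{lemma}\label{lem:cut}
For every bag $B$ with $m\ge2$ nodes, some proper level set $S$ satisfies
\[
\frac{c_B(S)}{|S|\,|B\setminus S|}\le\frac{24q\calW}{m^2}.
\]
\end{lemma}

\begin{proof}
An optimal order of $V$ has a prefix $P$ that contains exactly $\lfloor m/2\rfloor$ nodes of $B$. The $0$--$1$ pseudometric recording whether $P$ separates two nodes is feasible for \eqref{eq:lp}, since $2\lfloor m/2\rfloor\lceil m/2\rceil\ge4m^2/9$. Hence the optimal value of \eqref{eq:lp} is at most $c(P)\le\calW$.

Consider the total variation distance
\[
\theta(u,v)=\sum_{x\in B}\bigl(\mu_u(x)-\mu_v(x)\bigr)^+=1-\sum_{x\in B}\min\{\mu_u(x),\mu_v(x)\}.
\]
We claim that
\begin{equation}\label{eq:sandwich}
\ell(u,v)-\tfrac14\le\theta(u,v)\le2q\,\ell(u,v).
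\end{equation}
Put $a=\ell(u,v)$. By the triangle inequality, $1+\ell(u,x)$ and $1+\ell(v,x)$ are within a factor $1+a$ of each other. So replacing $u$ by $v$ changes both the numerator and the denominator of $\mu_u(x)$ by a factor of at most $(1+a)^q$. Thus
\[
\mu_v(x)\ge(1+a)^{-2q}\mu_u(x)\ge(1-2qa)\mu_u(x),
\]
which gives the upper bound. The lower bound is trivial if $a\le1/4$. Otherwise every $x$ is at distance at least $1/8$ from $u$ or from $v$, so $\min\{\mu_u(x),\mu_v(x)\}\le(9/8)^{-q}\le1/(4n)$. Then $\theta(u,v)\ge3/4\ge a-1/4$.

The set of $t$ for which $u\in S_{x,t}$ and $v\notin S_{x,t}$ has length $(\mu_u(x)-\mu_v(x))^+$. Therefore \eqref{eq:sandwich} gives
\begin{align*}
\sum_{x\in B}\int_0^1c_B(S_{x,t})\,dt&=\sum_{(u,v)\in B\times B}w_{uv}\,\theta(u,v)\le4q\calW,\\
\sum_{x\in B}\int_0^1|S_{x,t}|\,|B\setminus S_{x,t}|\,dt&=\sum_{(u,v)\in B\times B}\theta(u,v)\ge\Bigl(\frac49-\frac14\Bigr)m^2\ge\frac{m^2}{6}.
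\end{align*}
Both integrands vanish on level sets that are not proper. So some proper level set has ratio at most $4q\calW/(m^2/6)$.
\end{proof}

\begin{theorem}\label{thm:order}
Order$(V)$ runs in polynomial time and returns an order of width at most $400\,\calW\log^2n$.
\end{theorem}

\begin{proof}
The algorithm makes $n-1$ splits. Each solves a linear program of polynomial size and compares at most $n^2$ proper level sets. The numbers in \eqref{eq:mu} are rationals of polynomial length.

Let $K=24q\calW$. We show by induction on $m=|B|$ that every prefix $Q$ of Order$(B)$ has $c_B(Q)\le K\ln m$. This is clear for $m=1$. For $m\ge2$, let $s<m$ be the size of the larger of the two parts $S$ and $B\setminus S$. By Lemma~\ref{lem:cut},
\[
c_B(S)\le K\,\frac{s(m-s)}{m^2}\le K\Bigl(1-\frac sm\Bigr)\le K\ln\frac ms.
\]
An edge from $Q$ to $B\setminus Q$ either joins the two parts or lies inside the part in which $Q$ ends. By induction, the edges of the second kind weigh at most $K\ln s$. Hence $c_B(Q)\le K\ln(m/s)+K\ln s=K\ln m$.

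Finally, $K\ln n\le576(\ln2)\,\calW\log^2n\le400\,\calW\log^2n$.
\end{proof}

The approximation of impedance is a direct consequence. It is not needed for Theorem~\ref{thm:main}.

\begin{corollary}
For every bag $A$ with $k\ge2$ nodes, a crusade from $A$ of width at most $(1+400\log^2k)\,\delta(A)$ can be found in polynomial time.
\end{corollary}

\begin{proof}
For $Q\subseteq A$ we have $c_A(Q)\le c(Q)\le c_A(Q)+c(A)$. By the first inequality, the cutwidth of $G[A]$ is at most $\delta(A)$. Apply Theorem~\ref{thm:order} to $G[A]$, and delete the nodes from last to first. The second inequality and $c(A)\le\delta(A)$ give the bound.
\end{proof}

\subsection{Extinction under the Priority Policy}

The next lemma holds for any order, and it contains all of the probability in the proof.

\begin{lemma}\label{lem:drift}
Let $(v_1,\dots,v_n)$ be an order of width $z$, and suppose that
\[
\varepsilon:=r-2z-2d_{\max}\log(n+1)>0.
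\]
Then the priority policy has $\E T\le n/\varepsilon$ from every initial state.
\end{lemma}

\begin{proof}
Let
\[
f_j(I)=j+2^{|I\setminus P_j|},\qquad\Phi(I)=\min_{0\le j\le n}f_j(I),
\]
so that $1\le\Phi\le f_n=n+1$. Fix a nonempty bag $I$. Let $j$ be the smallest index attaining the minimum, and put $k=|I\setminus P_j|$. Then
\[
1\le k\le\log(n+1).
\]
The upper bound holds because $2^k\le\Phi(I)\le n+1$. If $k$ were $0$, then $j\ge1$ because $I\ne\emptyset$, and $f_{j-1}(I)\le(j-1)+2=f_j(I)$, contrary to the choice of $j$.

Since $k\ge1$, the node under treatment lies outside $P_j$. It is cured at rate $r$, and its cure lowers $f_j$ by $2^{k-1}$. An infection inside $P_j$ does not change $f_j$, and an infection outside $P_j$ raises it by $2^k$. Infections outside $P_j$ are caused by $I\cap P_j$ at rate at most $c(P_j)\le z$, and by $I\setminus P_j$ at rate at most $kd_{\max}$. As $\Phi\le f_j$ everywhere, with equality at $I$, we obtain
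\[
\calL\Phi(I)\le\calL f_j(I)\le2^k(z+kd_{\max})-2^{k-1}r\le-2^{k-1}\varepsilon\le-\varepsilon.
\]
Dynkin's formula at $\sigma=\min\{t,T\}$ now gives $1\le n+1-\varepsilon\,\E\min\{t,T\}$. Let $t\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Run the priority policy with the order returned by Order$(V)$. By Theorem~\ref{thm:order} and \eqref{eq:degree},
\[
2z+2d_{\max}\log(n+1)\le800\,\calW\log^2n+8\,\calW\log n\le r/2.
\]
Lemma~\ref{lem:drift} applies with $\varepsilon\ge r/2$, so $\E T\le2n/r$.
\end{proof}

\begin{remark}
Lemma~\ref{lem:drift} also works with the constants of \citet{YSWPJ22}. They choose $\alpha$ so that their ordering algorithm has approximation factor $(\alpha/4)\log^2n$. Under \eqref{eq:budget}, its order of $V$ has $2z\le r/2$. Also $2d_{\max}\log(n+1)\le2r/5$, since $\log(n+1)\le1.6\log n$. Hence $\E T\le10n/r$.
\end{remark}

\begin{remark}
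For unweighted graphs, \citet[Theorem~1.1]{Ana26} computes an order of width $O(\calW\log n)$ in deterministic polynomial time. With that order, Lemma~\ref{lem:drift} and \eqref{eq:degree} give $\E T\le2n/r$ as soon as $r$ is at least a sufficiently large constant times $\calW\log n$.
\end{remark}

\section{Conclusion}\label{sec:concl}

We have reproved that an SIS epidemic can be ended quickly by a polynomial-time policy when the budget is a sufficiently large multiple of $\calW\log^2n$. The proof consists of an averaging argument that finds a sparse cut, an induction that turns cuts into an order, and a drift inequality that turns the order into a bound on the extinction time.

Two questions remain for future work. The first is whether an explicit rounding such as \eqref{eq:mu} can give an $O(\log n)$ approximation for Problem~\ref{prob:order} with an equally short proof. The second is whether a similar potential can analyze curing under demographic fairness constraints.

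\end{document}
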